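# Edge eigenfunctions of the trigonometric Calogero–Moser ensemble beyond perturbation theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trigonometric Calogero–Moser random matrix ensemble with Gaussian diagonal, odd dimension $N$ and parameter $\mu=2\pi$. Near a spectral edge, the expansion in inverse powers of the coupling $g$ fails once $N\gg g^2$. We determine what replaces it when $g\ge(\ln N)^3$ and $g/\sqrt N\to0$. Every eigenfunction whose index $\nu$, counted from the edge, is fixed has an asymptotically deterministic Lorentzian profile with a random position. We obtain the leading asymptotics of its mean moments for all $q\ge1$. The localization length is $8\pi^2g^2/\ln(N/g^2)$, independent of $\nu$, in place of the estimate $g^2\nu$ proposed by Bogomolny and Giraud. For $(\ln N)^3\le g=O(\sqrt N)$ we also find the limiting joint law of the extreme eigenvalues.

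## I. Introduction

Random matrices whose entries decay as the inverse distance from the diagonal serve as models of the Anderson transition [1]. One family of such matrices is built from Lax matrices of integrable particle systems [2]. Bogomolny and Giraud [3] calculated their eigenfunction moments in perturbation theory. At large coupling they found that the series diverges with the matrix size for states near the ends of the spectrum. The purpose of this paper is to find the moments of these states where the series fails.

We take the ensemble for which the divergence was exhibited in [3],

$$
M_{mn}=p_m\delta_{mn}+\mathrm ig\,\frac{2\pi(1-\delta_{mn})}{N\sin[2\pi(m-n)/N]},\qquad N=2K+1. \tag{1}
$$

Throughout, the $p_m$ are independent standard Gaussian variables. Let $E_0>E_1>\dots$ be the eigenvalues and $\Psi(\nu)$ the normalized eigenfunctions. Since $M$ and $-\overline M$ have the same law, it suffices to treat the upper edge. The mean moments are

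$$
I_q(\nu)=\Big\langle\sum_m|\Psi_m(\nu)|^{2q}\Big\rangle , \tag{2}
$$

where $\langle\dots\rangle$ is the ensemble average. For fixed $\nu$ and large $N$, the second-order result of [3] reads

$$
I_q(\nu)\approx N^{1-q}\Big[1+q(q-1)\kappa\sum_{j>\nu}j^{-2}\Big],\qquad \kappa=\frac{N}{16\pi^2g^2}. \tag{3}
$$

The correction is small only for $\kappa\ll\nu+1$. Beyond this range the states were seen numerically to be localized, and their localization length was roughly estimated as $g^2\nu$. Our main result gives the actual length and shape.

**Theorem 1.** *Let $N\to\infty$ with $g\ge(\ln N)^3$ and $g/\sqrt N\to0$, and put*

$$
\ell=\frac{4\pi^2g^2}{\ln(N/g^2)}. \tag{4}
$$

*For every fixed $\nu\ge0$ and $q\ge1$,*

$$
\Big\langle\min_{m_0\in\mathbb R}\sum_m\Big|\,|\Psi_m(\nu)|^2-\frac{\ell}{\ell^2+N^2\sin^2[2\pi(m-m_0)/N]}\Big|^q\Big\rangle=o(\ell^{1-q}), \tag{5}
$$

*and*

$$
I_q(\nu)=(1+o(1))\,\frac{\Gamma(q-\frac12)}{\sqrt\pi\,\Gamma(q)}\;\ell^{\,1-q}. \tag{6}
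$$

The profile has two Lorentzian peaks at distance $N/2$, reflecting the second singularity of the hopping in (1). The localization length as measured in [3] is

$$
\xi=1/I_2\sim\frac{8\pi^2g^2}{\ln(N/g^2)} .
$$

Thus the factor $g^2$ in the earlier estimate is correct, but the factor $\nu$ is absent and a logarithm appears. The bracket in (3) is replaced by a multiple of $(\kappa\ln\kappa)^{q-1}$, which for $q>1$ no finite order of the series can produce.

The range of $g$ is optimal up to a power of $\ln N$. Indeed, for $q>1$ formula (6) would exceed $1$ if $g\ll\sqrt{\ln N}$, and $\ell$ is negative if $g>\sqrt N$.

The proof also gives the eigenvalues. Let $\bar p=N^{-1}\sum_m p_m$, and let $\tau_1<\tau_2<\dots$ be the points of a Poisson process of unit intensity on $(0,\infty)$.

**Theorem 2.** *Let $N\to\infty$ with $(\ln N)^3\le g=O(\sqrt N)$. Jointly for any finite set of indices $\nu$,*

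$$
4\pi g\Big[E_\nu-\bar p-\frac{4\pi g}{N}(K-\nu)\Big]-\ln N\ \longrightarrow\ -\ln\tau_{\nu+1}\quad\text{in law}. \tag{7}
$$

For Calogero particles with thermally distributed positions, the eigenvalues form a gas of hard rods [2,4]. For the equally spaced positions in (1), the evidence in [2] is numerical. Later work on the eigenfunctions of (1) is perturbative or heuristic [5,6], and we know of no earlier rigorous result on its edge states. The closest analogue of our theorems is the description by Dumaz and Labbé [7] of the lowest states of the one-dimensional Schrödinger operator with white noise. There the states decay exponentially, whereas here the tails are algebraic.

We compare (1) with the Lax operator of the Benjamin–Ono equation, with white noise as its potential. The hydrodynamic link between the two systems is known [8]. For square-integrable potentials, the shift identities, product formulas and Lax equations used below are in Gérard and Kappeler [9]. Their action–angle variables suggest that white noise has independent exponential spectral gaps, as noted by Tzvetkov [10]. White noise is too rough for the theory of [9], so we prove what we need directly.

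Section II constructs the edge operator and compares it with (1), uniformly in $\kappa$. Section III finds its eigenvalues. Section IV contains the main step, an inequality that bounds the distance between an eigenfunction and a Lorentzian in terms of the eigenvalues alone. Two calculations are deferred to the appendices.

## II. The edge operator

We identify a sequence $(h_j)_{j\ge0}$ with the function $h(x)=\sum_j h_je^{\mathrm ijx}$ in the Hardy space. The symbol $\int$ is the normalized integral over the circle, and $(h,h')=\int\bar hh'$. Let $e_j=e^{\mathrm ijx}$, $De_j=je_j$ and $Se_j=e_{j+1}$. Let $P_n$ project on $e_0,\dots,e_{n-1}$.

Take independent circular complex Gaussian variables $\eta_1,\eta_2,\dots$ with $\langle|\eta_k|^2\rangle=\kappa$, and define the $n\times n$ matrix

$$
L_n=P_n(D-U-U^\dagger)P_n,\qquad U=\sum_{k\ge1}\eta_kS^k. \tag{8}
$$

Let $\tilde L_N$ be the matrix $L_N$ with $\eta_k$ replaced by $\bar\eta_{N-k}$ for $K<k<N$.

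The points $x_m=4\pi m/N$ run once through the grid $2\pi\mathbb Z/N$ modulo $2\pi$. The off-diagonal part of (1) has eigenvectors $N^{-1/2}e^{\mathrm i(j-K)x_m}$ and eigenvalues $4\pi g(K-j)/N$, for $0\le j<N$ [3]. In this basis

$$
M=\bar p+\frac{4\pi g}{N}(K-\tilde L_N),\qquad |\Psi_m(\nu)|^2=\frac1N|\tilde f_\nu(x_m)|^2. \tag{9}
$$

Here $\eta_k=(4\pi g)^{-1}\sum_mp_me^{-\mathrm ikx_m}$ for $k\le K$, and $\tilde f_\nu$ are the normalized eigenvectors of $\tilde L_N$ in order of increasing eigenvalue.

Deleting the last row and column of $L_n$ gives $L_{n-1}$, while deleting the first gives $L_{n-1}+1$. By interlacing, consecutive eigenvalues of $L_n$ differ by at least $1$, whatever the $\eta_k$. The reduced resolvent $\mathcal R$ at an eigenvalue therefore has norm at most $1$.

For an integer $R\ge3$ put $\Lambda=D+R$ and $\|h\|_s=\|(\Lambda/R)^sh\|$.

**Proposition 1.** *Almost surely the resolvent of $L_n+\kappa\ln n$, extended by zero, converges in norm to the resolvent of a self-adjoint operator $L$. This operator has eigenvalues $\lambda_0<\lambda_1<\dots$ with spacings at least $1$, and an orthonormal eigenbasis $f_0,f_1,\dots$.*

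*Given $\frac14\le s<\frac12$ and $\sigma>0$, there is $C=C(s,\sigma)$ with the following property. If $R\ge C\kappa\ln R$ and $\nu<R$, then with probability at least $1-R^{-\sigma}$:*

*(a) The $\nu$th normalized eigenvector of $L_n$ has $\|\cdot\|_s\le C$, and its reduced resolvent satisfies $\|\mathcal Rh\|_s\le C\|h\|$.*

*(b) If $n\ge CR$, the $\nu$th eigenvalue of $L_n+\kappa\ln n$ is within $\delta=CR(R/n)^{1/4}$ of $\lambda_\nu$. Up to a phase, its eigenvector is within $\delta/\min_{j\ne\nu}|\lambda_j-\lambda_\nu|$ of $f_\nu$.*

*Statements (a) and (b) also hold for $\tilde L_N$, with $n=N$.*

*Proof.* We complete a square, as in the construction of Nelson-type Hamiltonians [11]. Set

$$
X_n=P_n\Lambda^{-1}U,\qquad Y_n=U^\dagger P_n\Lambda^{-1}U-\langle U^\dagger P_n\Lambda^{-1}U\rangle,\qquad Z_n=1-X_n. \tag{10}
$$

The subtracted mean is diagonal. Its entries are $\kappa[\psi(n+R)-\psi(j+R+1)]$ for $j<n$, where $\psi$ is the digamma function. Hence

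$$
A_n=Z_n^\dagger\Lambda Z_n+\kappa\psi(\Lambda+1)-Y_n \tag{11}
$$

equals $L_n+R+\kappa\psi(n+R)$ on the range of $P_n$. On the complement it is diagonal, with entries larger than $n$. The same holds for $\tilde L_N$.

Define $X_I,Y_I$ by replacing $P_n$ in (10) with the projection on a finite interval $I$ of indices $l\ge m$. Appendix A proves that, for $t\ge\max(8,\ln R)$,

$$
\begin{aligned}
\big\langle\|X_I\|_{s\to s}^t\big\rangle^{1/t}&\le C_s\sqrt{\frac{t\kappa}{R}}\Big(\frac R{R+m}\Big)^{1/2-s},\\
\big\langle\|Y_I\|_{s\to-s}^t\big\rangle^{1/t}&\le C_s\,t\kappa\Big(\frac R{R+m}\Big)^{s}.
\end{aligned} \tag{12}
$$

These bounds hold for both models. Taking $t$ large and applying the Borel–Cantelli lemma, we see that $X_n,Y_n$ converge almost surely to limits $X,Y$. Note also that $\|\kappa\psi(\Lambda+1)\|_{s\to-s}\le C_s\kappa\ln R$.

Call a pair $(X,Y)$ *good* if $\|X\|_{s\to s}<\frac14$ and $\|\kappa\psi(\Lambda+1)-Y\|_{s\to-s}<R/4$. For a good pair define

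$$
\begin{aligned}
A^{-1}&=Z^{-1}\Lambda^{-1/2}(1+W)^{-1}\Lambda^{-1/2}(Z^{-1})^\dagger,\\
W&=\Lambda^{-1/2}(Z^{-1})^\dagger[\kappa\psi(\Lambda+1)-Y]Z^{-1}\Lambda^{-1/2}.
\end{aligned} \tag{13}
$$

For finite $n$ this is the inverse of (11). We have $\|W\|\le\frac49$. Thus $A^{-1}$ is compact, positive and injective, with $\|A^{-1}\|_{-s\to s}\le C/R$. Moreover $RA^{-1}$ is a Lipschitz function of $(X,Y/R)$ on the set of good pairs.

Apply Markov's inequality to (12) with $t=(8+\sigma)\ln R$, using that $X_I,Y_I$ are additive in $I$ and that the two models agree for $l\le K$. For $C$ large, the following holds with probability at least $1-R^{-\sigma}$. The finite and limiting pairs are good for both exponents $s$ and $\frac14$, and

$$
\|RA_n^{-1}-RA^{-1}\|\le C(R/n)^{1/4}. \tag{14}
$$

Almost surely the limiting pair is good for some $R$. Then $A_n^{-1}\to A^{-1}$ in norm, and $L=A-R$ is the asserted limit.

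To bound the eigenvalues, test (11) on $h=Z_n^{-1}v$ with $v$ in the span of $e_0,\dots,e_R$. Then $(h,A_nh)\le4R\|v\|^2$ and $\|h-v\|\le\frac13\|v\|_s\le\frac12\|v\|$. So the lowest $R+1$ eigenvalues of $A_n$ are at most $16R$, and the same follows for $A$.

If $n>16R$, these eigenvalues belong to the finite block. For an eigenpair $(a,f)$ of that block we have $f=aA_n^{-1}f$ and $\mathcal R=A_n^{-1}(1-ff^\dagger+a\mathcal R)$, which gives (a). If $n\le16R$, (a) is trivial.

Finally, (b) follows from (14), the standard perturbation bounds for an isolated eigenvalue and its eigenvector, and $\psi(n+R)-\ln n=O(R/n)$. ∎

## III. Eigenvalues

In this section $\kappa$ is fixed until the proof of Theorem 2. Write

$$
\gamma_j=\lambda_j-\lambda_{j-1}-1,\qquad w_\nu=|(e_0,f_\nu)|^2,\qquad c_k(\nu)=(f_\nu,S^kf_\nu)=\int e^{\mathrm ikx}|f_\nu|^2 .
$$

### Product formulas

Let $H(z)=(e_0,(L-z)^{-1}e_0)=\sum_j w_j/(\lambda_j-z)$. At finite $n$, Cramer's rule expresses the corresponding function as a ratio of two characteristic polynomials. Their roots interlace and converge to $\lambda_j+1$ and $\lambda_j$.

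For real $z<\lambda_0$ the logarithmic derivative is an alternating sum with decreasing terms. Its tail from index $J$ on is bounded by the first term of that tail, so we may pass to the limit. With any $z_0<\lambda_0$, this gives

$$
H(z)=H(z_0)\prod_{j\ge0}\frac{(\lambda_j+1-z)(\lambda_j-z_0)}{(\lambda_j-z)(\lambda_j+1-z_0)} . \tag{15}
$$

**Almost surely all $w_j$ and $\gamma_j$ are positive.** Vary the real or imaginary part of one $\eta_k$, keeping everything else fixed. This changes $L$ by a multiple of the bounded Toeplitz operator with symbol $v=\cos kx$ or $\sin kx$. The eigenvalues remain simple, so $w_j$ is real analytic in the varied parameter.

By Fubini's theorem, almost surely on the event $w_j=0$, the function $w_j$ vanishes identically in each such parameter. First-order perturbation theory then gives $\int v\,\bar hf_j=0$, where $h=\mathcal Re_0\ne0$. Also $\int\bar hf_j=0$. Hence $\bar hf_j=0$, which is impossible because nonzero Hardy functions are nonzero almost everywhere.

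Thus $w_j>0$. If $\gamma_j$ vanished, the pole of (15) at $\lambda_j$ would cancel, so $\gamma_j>0$ as well.

The Schur complement formula for the first row and column also passes to the limit:

$$
(L-z)^{-1}=S(L+1-z)^{-1}S^\dagger+H(z)^{-1}(L-z)^{-1}e_0e_0^\dagger(L-z)^{-1}.
$$

Take the diagonal element in $f_\nu$ and then the residue at $z=\lambda_\nu+1$. The result is $|c_1(\nu)|^2=w_\nu/H'(\lambda_\nu+1)$. By (15),

$$
|c_1(\nu)|^2=\prod_{j\ne\nu}\Big(1-\frac1{(\lambda_j-\lambda_\nu)^2}\Big). \tag{16}
$$

### Integration by parts

The matrix $L_n$ is the compression of $D-u$, where $u=\sum_{k<n}(\eta_ke^{\mathrm ikx}+\text{c.c.})$. The potential $u$ has density proportional to $\exp(-\int u^2/2\kappa)$ on the real trigonometric polynomials of mean zero and degree less than $n$. On this space define

$$
\{F,G\}=\int\nabla F\,\partial_x\nabla G,\qquad \dot G=\frac{d}{dy}G(u(\cdot+y))\Big|_{y=0}.
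$$

The vector field $\partial_x\nabla G$ has zero divergence. Integration by parts therefore gives the classical Kubo–Martin–Schwinger identity [12],

$$
\langle\{F,G\}\rangle=-\kappa^{-1}\langle F\dot G\rangle . \tag{17}
$$

For the moment let $\lambda_\alpha,f_\alpha,c_k$ refer to $L_n+\kappa\ln n$. Since the spacings are at least $1$, the $\lambda_\alpha$ and $c_k$ are smooth functions of $u$, with first and second derivatives bounded by a power of $n$. Clearly $\dot\lambda_\alpha=0$ and $\dot c_k=-\mathrm ikc_k$.

Call an event *negligible* if its probability is $O(n^{-\sigma})$ for every $\sigma$. Such events do not contribute to (17) as $n\to\infty$. Appendix B shows that, for fixed $\alpha,\beta,k$ and outside a negligible event,

$$
\begin{aligned}
\{\lambda_\beta,\lambda_\alpha\}&=O(n^{-1/8}),\\
\{c_k(\beta),\lambda_\alpha\}&=\mathrm i\sum_{j=0}^{k-1}(f_\beta,S^jf_\alpha)(f_\alpha,S^{k-j}f_\beta)+O(n^{-1/8}).
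\end{aligned} \tag{18}
$$

**Proposition 2.** *For every $\kappa>0$, the spectrum of $L$ has the law of the sequence*

$$
\lambda_j=j+\kappa\ln\tau_{j+1},\qquad j\ge0. \tag{19}
$$

*Proof.* Let $\phi(\lambda_0,\dots,\lambda_J)$ be smooth, with compact support in the region $\gamma_1,\dots,\gamma_J>0$. Fix $\beta<J$.

By (16), $|c_1(\beta)|$ is bounded below for $L$ when the eigenvalues lie near the support of $\phi$. Apply Proposition 1(b) with $R=\lceil n^{1/100}\rceil$. It shows that for $L_n$, outside a negligible event, $|c_1(\beta)|>\epsilon_0$ on the support of $\phi$, for some constant $\epsilon_0>0$.

Choose a smooth function $G$ of $c_1(\beta)$ that equals $e^{\mathrm i\theta}=c_1/|c_1|$ when $|c_1|\ge\epsilon_0$, and put $F=\phi\bar G$. Where $|c_1|>\epsilon_0$ we have $\{\bar G,G\}=0$ and $\dot G=-\mathrm iG$. Also, (18) gives $\{\theta,\lambda_\alpha\}=\delta_{\alpha\beta}+O(n^{-1/8})$. The limit of (17) is therefore

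$$
\big\langle\partial\phi/\partial\lambda_\beta+\phi/\kappa\big\rangle=0,\qquad\beta<J. \tag{20}
$$

The region $\gamma_1,\dots,\gamma_J>0$ has full probability. So (20) says that, given $\lambda_J$, the lower eigenvalues have density proportional to $\exp(\sum_{j<J}\lambda_j/\kappa)$ on it. Now

$$
\sum_{j<J}\lambda_j=J\lambda_J-\sum_{j=1}^Jj(\gamma_j+1).
$$

Hence the $\gamma_j$ are independent exponential variables with means $\kappa/j$.

It follows that $\Theta=\lim_j(\lambda_j-j-\kappa\ln j)$ exists almost surely. The variables $\ln(\tau_{j+1}/\tau_j)$ are also independent exponentials, with means $1/j$, and $\tau_j/j\to1$. Thus $\lambda_j-\Theta$ has the law (19). It remains to show that $\Theta=0$.

Since $\sum_j\gamma_j/j<\infty$ and $-zH(z)\to1$ as $z\to-\infty$, formula (15) becomes

$$
H(z)=\frac1{\lambda_0-z}\prod_{j\ge1}\Big(1-\frac{\gamma_j}{\lambda_j-z}\Big). \tag{21}
$$

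Almost surely $\gamma_j=O(\ln j/j)$ and $\lambda_j-j=O(\ln j)$, and $\sum_j(\gamma_j-\kappa/j)$ converges. Therefore, as $R\to\infty$,

$$
-R\ln[RH(-R)]=\lambda_0+\sum_{j\ge1}\frac{R\gamma_j}{R+j}+o(1)=\Theta+\kappa\ln R+o(1).
$$

We compute the same quantity from (13). As $X^\dagger e_0=0$, we have $RH(-R)=(e_0,(1+W)^{-1}e_0)$. By (12), in probability, $\|W\|=O(\ln R/R)$ and $\|Z^{-1}e_0-e_0\|_s=O(\sqrt{\ln R/R})$. Consequently

$$
-R\ln[RH(-R)]=\kappa\psi(R+1)-Y_{00}+o(1).
$$

Finally, $Y_{00}=\sum_k(|\eta_k|^2-\kappa)/(R+k)$ tends to zero in mean square. Hence $\Theta=0$. ∎

*Proof of Theorem 2.* Apply Proposition 1(b) to $\tilde L_N$ with $R=\lceil C\kappa\ln N\rceil$. Then $R\to\infty$ and $R/N=O(\ln N/g^2)=O((\ln N)^{-5})$. Hence

$$
\delta=O\big(\kappa(\ln N)^{-1/4}\big)=o(\kappa). \tag{22}
$$

Insert (19) into (9) and use $4\pi g\kappa/N=1/(4\pi g)$. This gives (7). ∎

## IV. Eigenfunctions

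### Distance to a Lorentzian

For $|c|<1$ let

$$
\mathcal P_c(x)=\frac{1-|c|^2}{|1-ce^{-\mathrm ix}|^2}
$$

be the Poisson kernel, which is a periodized Lorentzian. It satisfies $\int e^{\mathrm ikx}\mathcal P_c=c^k$ for $k\ge0$. We write $\lambda$ for the whole spectrum of $L$.

**Proposition 3.** *For any $\kappa>0$ and $\nu\ge0$, let $\rho=|f_\nu|^2$ and $c=c_1(\nu)$. Conditionally on $(\lambda,c)$, the mean of $\rho$ is $\mathcal P_c$. Moreover,*

$$
\Big\langle\Big(\int|\rho-\mathcal P_c|\Big)^2\,\Big|\,\lambda\Big\rangle\le2\ln\frac{1-|c|^2}{w_\nu}. \tag{23}
$$

By (16) and (21), the right-hand side depends only on the eigenvalues.

*Proof.* Define $a(z)=\sum_{k\ge1}a_kz^k$ by

$$
\mathcal C(z):=\sum_{k\ge0}c_k(\nu)z^k=\frac1{1-a(z)} .
$$

Each $a_k$ is a polynomial in $c_1,\dots,c_k$, and $a_1=c$. The function $2\mathcal C-1$ is the Herglotz transform of $\rho$. So $|a|<1$ in the disc, and almost everywhere

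$$
\rho(x)=\frac{1-|a(e^{-\mathrm ix})|^2}{|1-a(e^{-\mathrm ix})|^2}. \tag{24}
$$

For $\alpha=\beta=\nu$, formula (18) says that $\{\mathcal C,\lambda_\nu\}=\mathrm i\,\mathcal C(\mathcal C-1)$ coefficient by coefficient, up to errors $O(n^{-1/8})$. Equivalently, $\{a_k,\lambda_\nu\}=\mathrm ia_k+O(n^{-1/8})$.

Use (17) with $G=\lambda_\nu$ and $F$ a smooth compactly supported function of finitely many $\lambda_j$ and $a_k$. The right-hand side vanishes. In the limit, the joint law of $(\lambda,a)$ is therefore invariant under

$$
a_k\to e^{\mathrm i\vartheta}a_k\quad\text{for all }k. \tag{25}
$$

By translation invariance of the noise, it is also invariant under $a_k\to e^{-\mathrm ik\vartheta}a_k$.

The composition of these two symmetries fixes $a_1$. Now $c_k$ is the sum of the products $a_{k_1}\cdots a_{k_j}$ with $k_1+\dots+k_j=k$, and the composition multiplies such a product by $e^{\mathrm i(j-k)\vartheta}$. Averaging over $\vartheta$ leaves only $a_1^k$. Thus $\langle c_k\mid\lambda,c\rangle=c^k$, which is the first assertion.

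Next we use the symmetry (25) alone. This is Aleksandrov's spectral averaging [13], and it gives an instance of the $q\leftrightarrow1-q$ symmetry of [14]. Since $\rho>0$ almost everywhere, $|a|<1$ almost everywhere on the circle. At such a point, (24) is a Poisson kernel in $\vartheta$. For every Poisson kernel,

$$
\int\mathcal P_c\ln\mathcal P_c=-\ln(1-|c|^2)=-\int\ln\mathcal P_c. \tag{26}
$$

Averaging over $\vartheta$ and integrating over $x$ therefore yields

$$
\Big\langle\int\rho\ln\rho\,\Big|\,\lambda\Big\rangle=-\Big\langle\int\ln\rho\,\Big|\,\lambda\Big\rangle\le-\ln w_\nu .
$$

The exchanges of integrals are justified by $\rho\ln\rho\ge-1$ and $\ln\rho\le\rho$. The last step is Jensen's inequality $\int\ln|f|^2\ge\ln|(e_0,f)|^2$ for Hardy functions.

By the first assertion and (26), the conditional mean of $\int\rho\ln\mathcal P_c$ is $-\ln(1-|c|^2)$. The conditional mean of the relative entropy $\int\rho\ln(\rho/\mathcal P_c)$ is thus at most $\ln[(1-|c|^2)/w_\nu]$. Pinsker's inequality gives (23). ∎

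### Large $\kappa$

We now show that the bound (23) tends to zero. Fix $\nu$ and put $b=\kappa\ln\kappa$. We claim that, in probability as $\kappa\to\infty$,

$$
b\,(1-|c|^2)\to1,\qquad b\,w_\nu\to1. \tag{27}
$$

Represent the spectra for all $\kappa$ by (19) with a single Poisson process, and set $d_j=\lambda_j-\lambda_\nu$. Almost surely $|d_j|\ge\kappa/C$ for $j\ne\nu$, and $d_j=j+\kappa(\ln j+O(1))$ for $j\ge1$. Here the constants are random but do not depend on $j$ or on $\kappa\ge1$.

We compare $d_j$ with $j+b$. The indices $j\le\kappa/\ln^2\kappa$ contribute $o(1)$ to $\sum_{j\ne\nu}|d_j|^{-1}$ and $o(1/b)$ to $\sum_{j\ne\nu}d_j^{-2}$. For larger $j$,

$$
\frac{|d_j-j-b|}{j+b}\le\frac{|\ln(j/\kappa)|+C}{j/\kappa+\ln\kappa}\to0
$$

uniformly. Hence $\sum_{j\ne\nu}d_j^{-2}\sim\sum_j(j+b)^{-2}\sim1/b$. With (16), this proves the first limit.

The same estimates give

$$
\sum_{j\ne\nu}\Big|\frac1{d_j}-\frac1{j+b}\Big|\le o(1)+C\int_0^\infty\frac{|\ln y|+C}{(y+\ln\kappa)^2}\,dy\to0 .
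$$

The residue of (21) at $\lambda_\nu$ is determined by

$$
w_\nu=\lim_{J\to\infty}\frac1J\prod_{j<J,\ j\ne\nu}\Big(1+\frac1{d_j}\Big).
$$

If $d_j$ is replaced by $j+b$ and the factor $j=\nu$ is restored, the product telescopes and the limit is $1/b$. This proves the second limit in (27).

### Proof of Theorem 1

Here $\kappa\to\infty$ and $N/\ell\sim4b$. Define $r\in(0,1)$ by $(1-r)/(2\sqrt r)=\ell/N$, so that $1-r\sim1/(2b)$. Put $\mathcal P=\mathcal P_{rc/|c|}$ and choose $m_0$ with $4\pi m_0/N=\arg c$. Then $\mathcal P(x_m)/N$ equals the profile in (5) times a deterministic factor $1+o(1)$.

*Convergence in $L^1$.* By (23) and (27), $\int|\rho-\mathcal P_c|\to0$ in probability. Since $(1-|c|)/(1-r)\to1$, the same holds with $\mathcal P$ in place of $\mathcal P_c$.

By Proposition 2, the distance from $\lambda_\nu$ to the other eigenvalues is of order $\kappa$ in probability. Proposition 1(b) and (22) then give $\|\tilde f_\nu-f_\nu\|\to0$ in probability, up to a phase. With $\tilde\rho=|\tilde f_\nu|^2$, we conclude that

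$$
\int|\tilde\rho-\mathcal P|\to0\quad\text{in probability}. \tag{28}
$$

*Higher norms.* Let $q'>q$ and choose $s\in[\frac14,\frac12)$ with $s>\frac12-\frac1{2q'}$. The Hausdorff–Young and Hölder inequalities give

$$
\|\tilde\rho\|_{L^{q'}}\le CR^{1-1/q'}\|\tilde f_\nu\|_s^2 .
$$

Apply Proposition 1(a) with $R=\lceil yb\rceil$. Its hypothesis holds for all $y$ above a constant that does not depend on $N$. Thus $\|\tilde\rho\|_{L^{q'}}>C(yb)^{1-1/q'}$ has probability at most $y^{-\sigma}$, with $\sigma$ as large as we wish.

All moments of $b^{1/q'-1}\|\tilde\rho\|_{L^{q'}}$ are therefore bounded, and so is $b^{1/q'-1}\|\mathcal P\|_{L^{q'}}$. The integral in (28) is at most $2$. Interpolating between $L^1$ and $L^{q'}$ gives

$$
\Big\langle\int|\tilde\rho-\mathcal P|^q\Big\rangle=o(b^{q-1}). \tag{29}
$$

*Return to the lattice.* The Marcinkiewicz–Zygmund inequality [15], applied with $3N$ nodes, gives

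$$
\frac1N\sum_m|T(x_m)|^q\le C_q\int|T|^q
$$

for every trigonometric polynomial $T$ of degree less than $N$. The function $\tilde\rho$ is such a polynomial. The kernel $\mathcal P$ differs from one by at most $2r^N/(1-r)$, which tends to zero because $N/b$ is at least of order $(\ln N)^5$. Hence (29) also holds with the integral replaced by the average over the $x_m$. By (9), this proves (5).

Finally, $\mathcal P$ is unimodal on the circle and $b/N\to0$. Therefore

$$
\frac1N\sum_m\mathcal P(x_m)^q\sim\int\mathcal P^q\sim(4b)^{q-1}\,\frac1\pi\int_{-\infty}^\infty\frac{dy}{(1+y^2)^q}=(4b)^{q-1}\frac{\Gamma(q-\frac12)}{\sqrt\pi\,\Gamma(q)} .
$$

The triangle inequality now gives (6). ∎

## V. Conclusion

For the Gaussian ensemble (1) with $(\ln N)^3\le g\ll\sqrt N$, the eigenfunctions with fixed index at the edge share one Lorentzian shape and the localization length $8\pi^2g^2/\ln(N/g^2)$. In particular, if $g=N^a$ with $0<a<\frac12$, then $I_q=N^{-2a(q-1)+o(1)}$. These states have $D_q=2a$ for all $q>1$, so they are fractal but not multifractal in this range of $q$.

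The shape is forced by the spectrum. A phase symmetry makes the mean profile a Poisson kernel, and the entropy bound (23) removes the fluctuations around it.

Our results do not cover fixed $g$ as $N\to\infty$, indices $\nu$ growing with $N$, or non-Gaussian diagonal entries. They also leave open the rational and hyperbolic ensembles and the question of a mobility edge raised in [3].

## Appendix A: Proof of the norm estimates (12)

We use the noncommutative Khintchine inequality [16]. For independent standard Gaussian variables $\zeta_k$, matrices $V_k$ and $t\ge2$,

$$
\Big\langle\Big\|\sum_k\zeta_kV_k\Big\|_{(t)}^t\Big\rangle^{1/t}\le C\sqrt t\,\max\Big\{\Big\|\Big(\sum_kV_k^\dagger V_k\Big)^{1/2}\Big\|_{(t)},\ \Big\|\Big(\sum_kV_kV_k^\dagger\Big)^{1/2}\Big\|_{(t)}\Big\},
$$

where $\|\cdot\|_{(t)}$ is the Schatten norm. For $\tilde L_N$ we split every sum into the ranges $k\le K$ and $k>K$. In each range the coefficients are independent, and restricting the range only decreases the norms below.

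Write $\Lambda_j=R+j$. Since $st\ge2$ and $t\ge\ln R$,

$$
\Big(\sum_j\Lambda_j^{-st}\Big)^{1/t}\le CR^{-s}. \tag{A1}
$$

**The linear term.** We have $\Lambda^sX_I\Lambda^{-s}=\sum_k\eta_kV_k$, where $V_k$ has entries $\Lambda_l^{s-1}\Lambda_j^{-s}$ at $l=j+k\in I$. Both $\sum V_k^\dagger V_k$ and $\sum V_kV_k^\dagger$ are diagonal, with entries

$$
\Lambda_j^{-2s}\sum_{l\in I,\ l>j}\Lambda_l^{2s-2}\le C\Lambda_j^{-2s}\Lambda_m^{2s-1},\qquad 
\mathbf 1_{l\in I}\,\Lambda_l^{2s-2}\sum_{j<l}\Lambda_j^{-2s}\le C\Lambda_l^{-2s}\Lambda_m^{2s-1}.
$$

With (A1), this gives the first bound in (12).

**The quadratic term.** Let $Q$ be a real bilinear map and $\eta'$ an independent copy of $\eta$. By Jensen's inequality, the $L^t$ norm of $Q(\eta,\eta)-\langle Q\rangle$ is at most that of $Q(\eta,\eta)-Q(\eta',\eta')$. Passing to the variables $(\eta\pm\eta')/\sqrt2$ bounds the latter by twice the norm of $Q(\eta,\eta')$.

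For $\Lambda^{-s}Y_I\Lambda^{-s}$ it therefore suffices to estimate $\sum_{k,k'}\bar\eta_k\eta'_{k'}V_{kk'}$, where

$$
(V_{kk'})_{jj'}=\Lambda_j^{-s}\Lambda_l^{-1}\Lambda_{j'}^{-s}\quad\text{if } j+k=j'+k'=l\in I,
$$

and the other entries vanish. Two applications of the Khintchine inequality bound this by $Ct\kappa$ times the largest Schatten norm of four matrices. They are obtained by attaching each of $k,k'$ to either the row index $j$ or the column index $j'$.

1. With rows $j$ and columns $(j',k,k')$, the rows are orthogonal. Row $j$ has squared norm at most $\Lambda_j^{-2s}\sum_{l\ge m}\Lambda_l^{-2}\sum_{j'<l}\Lambda_{j'}^{-2s}\le C\Lambda_j^{-2s}\Lambda_m^{-2s}$. The case of rows $(j,k,k')$ and columns $j'$ is its transpose.

2. With rows $(j,k)$ and columns $(j',k')$, the matrix is block diagonal in $l\ge m$. Each block has rank one and norm $\Lambda_l^{-1}\sum_{j<l}\Lambda_j^{-2s}\le C\Lambda_l^{-2s}$.

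3. With rows $(j,k')$ and columns $(j',k)$, it is block diagonal in $d=j-k'=j'-k$. In block $d$ we have $l\ge\max(j,j',|d|,m)$. Summing the squared entries over $j,j'$ bounds its Hilbert–Schmidt norm by $C\Lambda_{\max(m,|d|)}^{-2s}$.

In each case the matrix is an orthogonal sum of blocks, and block $i$ has Hilbert–Schmidt norm at most $C\Lambda_m^{-s}\Lambda_{|i|}^{-s}$. By (A1) the Schatten norm is at most $C\Lambda_m^{-s}R^{-s}$. Since $\|Y_I\|_{s\to-s}=R^{2s}\|\Lambda^{-s}Y_I\Lambda^{-s}\|$, the second bound follows.

## Appendix B: Proof of the bracket relations (18)

We derive a Lax equation of the type used in [9], keeping the errors caused by the truncation. Let $\Pi$ project on nonnegative frequencies. For $h$ in the range of $P_n$ write

$$
(D-u)h=L_nh+h^-+h^+ ,
$$

where $h^-$ has negative frequencies and $h^+$ has frequencies at least $n$.

Let $f=f_\alpha$, with eigenvalue $\lambda$ for $L_n$. Put $Th=\Pi(\bar fh)$ and $B=P_nT^\dagger TP_n$. The eigenvalue equation gives

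$$
D(\bar fh)=\bar f\big[(L_n-\lambda)h+h^-+h^+\big]-\big(\overline{f^-}+\overline{f^+}\big)h .
$$

The products $\bar fh^-$ and $\overline{f^+}h$ have only negative frequencies, while $\overline{f^-}h$ has only positive ones. Hence, for $h'$ in the range of $P_n$,

$$
(Th',DTh)=(h',B(L_n-\lambda)h)+(fTh',h^+)-\int\bar h'h\,f\,\overline{f^-}.
$$

The left side is a Hermitian form. Subtract the conjugate identity with $h$ and $h'$ exchanged, and use $D|f|^2=\bar f(f^-+f^+)-\text{c.c.}$ This gives

$$
\int\bar h'h\,D|f|^2=(h',[L_n,B]h)+\mathcal E, \tag{B1}
$$

$$
\mathcal E=(h'^+,fTh)-(fTh',h^+)+(h'f\bar h,f^+)-(f^+,hf\bar h').
$$

**The error is small.** Take $\epsilon=1/100$, $R=\lceil n^\epsilon\rceil$ and $s=\frac12-\epsilon$. Suppose that $f,h,h'$ have $\|\cdot\|_s\le C$. For each of them, the absolute values of the Fourier coefficients sum to $O(n^{2\epsilon})$. The part with frequencies at least $m$ has norm $O(n^{2\epsilon}m^{-1/2})$ for $m\le n$.

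Each cubic expression in $\mathcal E$ has two unconjugated factors. It can reach frequency $n$ only if one of them has frequency at least $n/2$. Its part at frequencies at least $n$ therefore has norm $O(n^{-1/2+6\epsilon})$.

Outside a negligible event,

$$
\|u\|_\infty\le n^{1/2+\epsilon},\qquad \sum_{n-\sqrt n<k<n}|\eta_k|^2\le n^{1/2+\epsilon}.
$$

The first bound follows from Gaussian tails on a grid and Bernstein's inequality. Split $h$ at frequency $\sqrt n$. The low part contributes to $h^+$ only through the $\eta_k$ in the second bound, and the high part is controlled by the first bound. Thus $\|h^+\|=O(n^{1/4+4\epsilon})$, and likewise for $h'$ and $f$. It follows that $\mathcal E=O(n^{-1/8})$.

**The brackets.** We have $\nabla\lambda_\alpha=1-|f|^2$. So $\{\,\cdot\,,\lambda_\alpha\}$ is the derivative in the direction

$$
\delta L_n=\mathrm iP_n(D|f|^2)P_n .
$$

Let $\mathcal R$ be the reduced resolvent at the $\beta$th eigenvalue, and let $\hat S=P_nSP_n$. First-order perturbation theory gives $\delta\lambda_\beta=(f_\beta,\delta L_nf_\beta)$ and

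$$
\delta c_k(\beta)=-(\mathcal R\hat S^{\dagger k}f_\beta,\delta L_nf_\beta)-(f_\beta,\delta L_n\mathcal R\hat S^kf_\beta).
$$

By Proposition 1(a), all vectors appearing here have $\|\cdot\|_s\le C$ outside a negligible event. So (B1) allows us to replace $\delta L_n$ by $\mathrm i[L_n,B]$, with error $O(n^{-1/8})$. The result is $\delta\lambda_\beta=O(n^{-1/8})$ and

$$
\delta c_k(\beta)=\mathrm i\,(f_\beta,[B,\hat S^k]f_\beta)+O(n^{-1/8}).
$$

The operator $T$ commutes with $S^\dagger$, and $\|(S^k-\hat S^k)f_\beta\|=O(n^{-1/2+2\epsilon})$. Hence

$$
\delta c_k(\beta)=\mathrm i\,(Tf_\beta,[T,S^k]f_\beta)+O(n^{-1/8}).
$$

Finally, $[T,S]h=(f,Sh)\,e_0$ and $(Tf_\beta,e_j)=(f_\beta,S^jf)$. Expanding $[T,S^k]=\sum_{j<k}S^j[T,S]S^{k-1-j}$ yields (18).
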